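\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A defect term in the stochastic maximum principle for recursive problems with varying terminal time and unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: The maximum principle of Wang and Yang for recursive problems with varying terminal time computes its multiplier from the terminal values of the optimal processes. We show that, under their assumptions, this formula can fail when the volatility control is unbounded, even if the optimal control has continuous paths. For a model with linear dynamics and a linear-quadratic running cost, we compute the error exactly. If the running cost of the model depends on $Z$, the error is positive for every admissible terminal function that is not affine. We also find how much integrability restores the formula, in integrated form, for optimal controls that cross the threshold transversally and have a left limit there. For running costs that are Lipschitz in $(y,z)$, a moment of order $\mu>2$ bounded uniformly in time suffices, and no order $\mu<2$ does. The formula can even fail for a control that blows up arbitrarily slowly.

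\section{Introduction}

In a recursive optimal control problem with a fixed horizon $s$, one minimizes
\begin{equation}\label{cost}
\cJ(s,u)=\E\Big[\int_0^s l(t,X(t),Y(t),Z(t),u(t))\,dt+\beta(X(s))\Big]+\gamma(Y(0)),
\end{equation}
subject to the forward-backward system
\begin{equation}\label{system}
\begin{cases}
dX=f(t,X,u)\,dt+\sigma(t,X,u)\,dW, & X(0)=x_0,\\
dY=g(t,X,Y,Z,u)\,dt+Z\,dW, & Y(s)=\Psi(X(s)).
\end{cases}
\end{equation}
The maximum principle for such problems goes back to Peng \cite{Peng}.

For forward systems, Yang \cite{Yang20} replaced the fixed horizon by the varying terminal time
\begin{equation}\label{tau}
\tau^u=\inf\{t\in[0,T]:\E[\Phi(X(t))]\ge\alpha\}\wedge T .
\end{equation}
His maximum principle contains a multiplier for the threshold, and gives it explicitly:
\begin{equation}\label{informal}
\lambda_*=-\frac{\text{expected rate of cost at the terminal time}}{\text{slope of }\E[\Phi(X(\cdot))]\text{ at the terminal time}} .
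\end{equation}
This is a stochastic form of the rule that the Hamiltonian vanishes at a free terminal time. In \cite{Yang20}, and in the later work \cite{Yang25}, the drift and the volatility are bounded by $C(1+|x|)$ uniformly in the control. Wang and Yang \cite{WY} stated the principle for recursive problems without this bound, for all square integrable controls with values in a convex set. Shi and Yang \cite{SY} use the same terminal expression for non-convex control domains. Unbounded volatility controls matter here, since they are the portfolios in the investment problems that motivate \cite{WY}.

The earlier examples that we know of concern the denominator of \eqref{informal}: the terminal time need not be differentiable if the mean has a corner or is tangent to the threshold \cite[Example 3.8]{Yang20}. In all our counterexamples the mean is a straight line, and the failure lies in the numerator. Just before the terminal time, the optimal volatility is large on events of small probability. These events affect the marginal value of time, but the terminal values do not record them.

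Several ingredients of the constructions are known. Discontinuous optimal terminal wealth, hedged like a digital option, is familiar from non-concave portfolio problems \cite{Browne,Carpenter}. A quadratic penalty on the volatility leads to the martingales of Bass \cite{Bass,BBHK}; see \cite{HLMPT} for the associated terminal boundary layer. The link between volatility control and the porous medium equation appears in \cite{HT}, and \cite{BZ} studies explicit optimal martingales for power costs. What we add is their effect on the multiplier. We obtain three results.

(\textbf{i}) In a model with linear dynamics, the true multiplier exceeds $\lambda_*$ by a Gaussian integral of the singular part of the Laplacian of a convex function. If the running cost does not involve $Z$, this defect vanishes exactly when $\Psi''>-1$ almost everywhere. If it contains a term $\kappa Z_2$ with $\kappa\neq0$, however small, the defect vanishes exactly when $\Psi$ is affine. In particular, Theorem 2.5(i) of \cite{WY} is false as stated.

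(\textbf{ii}) For running costs that are Lipschitz in $(y,z)$, the critical moment is two. Suppose that the optimal control $\bar u$ crosses the threshold transversally before $T$ and has a left limit there. The integrated form of the principle holds if $\sup_t\E|\bar u(t)|^\mu<\infty$ for some $\mu>2$, and it can fail for each $\mu<2$. We do not decide the case $\mu=2$.

(\textbf{iii}) The uniformity in time cannot be relaxed to any unbounded rate of growth. The principle can fail for a control dominated by a deterministic function that tends to infinity as slowly as we please.

Section \ref{s2} formulates the problem and states the theorems. Section \ref{s3} contains three lemmas. Section \ref{s4} proves the theorems and gives a closed-form example, and Section \ref{s5} concludes.

\section{Varying terminal time problem and main results}\label{s2}

Let $W$ be a standard Brownian motion with its augmented filtration $\{\mathcal F_t\}$. The processes $W,X,Y$ may be vector valued. Let $U$ be a nonempty convex subset of a Euclidean space. The set $\cU$ of admissible controls consists of the progressively measurable $U$-valued processes with $\E\int_0^T|u|^2dt<\infty$. We assume $\Phi(x_0)<\alpha$ and minimize $J(u)=\cJ(\tau^u,u)$ over $\cU$.

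\begin{assumption}\label{a1}
The coefficients are deterministic and continuous, with continuous first derivatives in $(x,y,z,u)$. These derivatives are bounded for $f,\sigma,g,\Psi$, and have at most linear growth for $l,\beta,\gamma$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $\Psi,\beta,\Phi$ have bounded, uniformly continuous second derivatives.
\end{assumption}

The paper \cite{WY} also requires differentiability in $t$ and a third derivative of $\Phi$. Our counterexamples are autonomous and have linear $\Phi$, so they satisfy these requirements too.

Let $\bar u$ be an optimal control with trajectory $(\bar X,\bar Y,\bar Z)$, and write $\tau=\tau^{\bar u}$. With $H=\langle p,f\rangle+\langle k,\sigma\rangle+\langle q,g\rangle+l$, the adjoint equations along $\bar u$ are
\begin{equation}\label{adjoint}
\begin{cases}
-dq=H_y\,dt+H_z\,dW, & q(0)=-\gamma_y(\bar Y(0)),\\
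-dp=H_x\,dt-k\,dW, & p(\tau)=\beta_x(\bar X(\tau))-\Psi_x(\bar X(\tau))^\top q(\tau).
\end{cases}
\end{equation}
For $v=u-\bar u$ with $u\in\cU$, let $\xi$ solve $d\xi=(f_x\xi+f_uv)dt+(\sigma_x\xi+\sigma_uv)dW$, $\xi(0)=0$. We call $\lambda\in\R$ a \emph{multiplier} if
\begin{equation}\label{mp}
\E\int_0^\tau H_u(t)v(t)\,dt+\lambda\,\E[\Phi_x(\bar X(\tau))\xi(\tau)]\ge0\qquad\text{for all such }v .
\end{equation}

Put $\cA\phi=\phi_xf+\frac12\operatorname{tr}(\sigma\sigma^\top\phi_{xx})$, componentwise for vector valued $\phi$. Define
\begin{equation}\label{R}
h(t)=\E[\cA\Phi(t,\bar X(t),\bar u(t))],\qquad R=l+\cA\beta+\langle q(\tau),\,g-\cA\Psi\rangle .
\end{equation}
The terms of $R$ are evaluated at $t=\tau$, $x=\bar X(\tau)$, $u=\bar u(\tau)$, $y=\Psi(x)$ and $z=\Psi_x\sigma$. A control is only defined almost everywhere, so its value at $\tau$ needs an interpretation. We call $\bar u$ \emph{regular} if, after modification on a null set,
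\begin{itemize}
\item $\tau<T$, and $\bar u(t)\to\bar u(\tau)$ in probability as $t\uparrow\tau$;
\item $R$ is integrable, and $h(\tau)$ is finite and nonzero.
\end{itemize}
For a regular control, \eqref{informal} reads $\lambda_*=-\E[R]/h(\tau)$. If the multiplier $\lambda$ is unique, we define the \emph{defect}
\[
D=(\lambda-\lambda_*)h(\tau)=\E[R]+\lambda h(\tau).
\]

\begin{remark}
In the notation of \cite{WY}, $\E[\mathcal L]=-\E[R]$ and $\int_0^\tau\bar h(v(t),t)dt=\E[\Phi_x(\bar X(\tau))\xi(\tau)]$. Thus Theorem 2.5(i) of \cite{WY}, integrated over $[0,\tau]\times\Omega$, says that $\lambda_*$ is a multiplier. A counterexample to this integrated form also refutes the pointwise form.
\end{remark}

We first record conditions under which the integrated form is true. They cover every bounded control domain.

\begin{theorem}\label{T1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar u$ be a regular optimal control with
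\begin{equation}\label{moment}
\sup_{0\le t\le\tau}\E|\bar u(t)|^\mu<\infty .
\end{equation}
Suppose that either $\mu>2$ and $l_y,l_z$ are bounded, or $\mu\ge3$. Then $\lambda_*$ is a multiplier.
\end{theorem}

Our main model has two Brownian motions, forward state $(S,X)$, and control $(u_0,u_1,u_2)$ in $U=\R^3$. We take $T=2$, $\alpha=1$, $\Phi(S,X)=S$, $S(0)=X(0)=0$, and
\begin{equation}\label{model}
\begin{gathered}
dS=u_0\,dt,\qquad dX=u_1\,dW^1+u_2\,dW^2,\\
dY=Z_1\,dW^1+Z_2\,dW^2,\qquad Y(\tau^u)=\Psi(X(\tau^u)),\\
J(u)=\E\int_0^{\tau^u}\Big[\frac N2(u_0-1)^2+\frac12(u_1-1)^2+\frac12u_2^2+\kappa Z_2\Big]dt+Y(0).
\end{gathered}
\end{equation}
We write $\varphi_\delta$ for the centered Gaussian density with covariance $\delta I$, on $\R$ or $\R^2$.

\begin{theorem}\label{T2}
Let $\kappa\in\R$, and let $\Psi:\R\to\R$ have bounded $\Psi'$ and bounded, uniformly continuous $\Psi''$. For all sufficiently large $N$, problem \eqref{model} has optimal controls. Each of them is regular and has a unique multiplier. On $[0,\tau]$, the processes $\bar u$ and $\bar Z$ have continuous versions and $h$ is constant. Moreover,
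\begin{equation}\label{defect}
D=\frac12\int_{\R^2}\varphi_\tau\,d(\Delta M)^{\rm s},\qquad
M(w)=\max_{x\in\R}\Big\{(c+w_1)x-(1+\kappa w_2)\Psi(x)-\frac{x^2}2\Big\}.
\end{equation}
Here $c$ is determined by $\E[\partial_1M(W(\tau))]=0$, and $(\Delta M)^{\rm s}\ge0$ is the singular part of the distributional Laplacian of the convex function $M$. Furthermore:

(i). If $\kappa=0$, then $D=0$ if and only if $\Psi''>-1$ almost everywhere.

(ii). If $\kappa\neq0$, then $D=0$ if and only if $\Psi$ is affine.
\end{theorem}

The next theorem shows how little \eqref{moment} can be weakened.

\begin{theorem}\label{T3}
In each case below there is an autonomous problem satisfying Assumptions \ref{a1} and \ref{a2}, with linear $\Phi$ and $l_y=l_z=0$, and a regular optimal control $\bar u$ with a unique multiplier and $D>0$. This control has continuous paths on $[0,\tau]$, $h$ is constant, and $\bar u(\tau)$ has moments of all orders.

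(i). Given $0<\mu<2$, one can arrange that \eqref{moment} holds.

(ii). Given $\omega:(0,2]\to[1,\infty)$ with $\omega(\delta)\to\infty$ as $\delta\to0$, one can arrange that
\[
|\bar u(t)|\le8\,\omega(\tau-t)\qquad\text{for all }t<\tau,\ \text{a.s.}
\]
\end{theorem}

\begin{remark}
Let $\Upsilon:[0,\infty)\to[0,\infty)$ be nondecreasing. In (ii) we may choose $\omega$ with $\int_0^2\Upsilon(8\omega(\delta))d\delta<\infty$. Hence no condition of the form $\E\int_0^\tau\Upsilon(|\bar u|)dt<\infty$ can replace \eqref{moment}, however fast $\Upsilon$ grows.
\end{remark}

\section{Preliminary results}\label{s3}

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and put $\|Y\|_{\cS^r}=\|\sup_t|Y(t)|\|_r$ and $\|Z\|_{\cH^r}=\|(\int|Z|^2dt)^{1/2}\|_r$. We use two known facts.

The first is the $L^r$ theory of backward equations for $r>1$ \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}. A Lipschitz equation with $L^r$ data has a unique solution in $\cS^r\times\cH^r$. If $(Y,Z)$ belongs to this space and $dY=\Gamma\,dt+Z\,dW$ on $[s,s']\subset[0,T]$, with $|\Gamma|\le\Gamma_0+L(|Y|+|Z|)$, then
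\begin{equation}\label{bsde}
\|Y\|_{\cS^r}+\|Z\|_{\cH^r}\le C(r,L,T)\Big(\|Y(s')\|_r+\Big\|\int_s^{s'}\Gamma_0\,dt\Big\|_r\Big).
\end{equation}

The second is the first variation for a fixed horizon; see \cite{Peng}, and case (iii) in \cite{WY}. For $u_\rho=\bar u+\rho v$ and $\rho\downarrow0$,
\begin{equation}\label{fixed}
\|X^{u_\rho}-\bar X-\rho\xi\|_{\cS^2}=o(\rho),\qquad
\cJ(\tau,u_\rho)-\cJ(\tau,\bar u)=\rho\,\E\int_0^\tau H_uv\,dt+o(\rho).
\end{equation}

Our first lemma differentiates the cost with respect to the horizon.

\begin{lemma}\label{L1}
Under the hypotheses of Theorem \ref{T1}, set $\bar u(t)=\bar u(\tau)$ for $t>\tau$. Let $u\in\cU$ be bounded and $v=u-\bar u$. If $\rho_n\downarrow0$, $s_n<s_n'$, and $s_n,s_n'\to\tau$, then
\[
\frac{\cJ(s_n',u_{\rho_n})-\cJ(s_n,u_{\rho_n})}{s_n'-s_n}\longrightarrow\E[R].
\]
\end{lemma}

\begin{proof}
We may assume $\mu\le3$. Put $r=\mu/2$ and let $r'$ be the conjugate exponent, so that $r'=3$ if $\mu=3$. We drop the index $n$ and put $\varepsilon=s'-s$. Let $X$ be the state under $u_\rho$. Let $(Y,Z)$ and $(Y',Z')$ be the backward solutions with horizons $s$ and $s'$.

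By \eqref{moment}, $\sup_t\|u_\rho(t)-\bar u(t)\|_\mu+\|X-\bar X\|_{\cS^\mu}\le C\rho$. So $(X(t),u_\rho(t))$ is bounded in $L^\mu$ and converges in probability to $(\bar X(\tau),\bar u(\tau))$, uniformly for $t\in[s,s']$. For every continuous $\phi$ of at most quadratic growth, uniform integrability gives
\begin{equation}\label{average}
\frac1\varepsilon\int_s^{s'}\phi(t,X,u_\rho)\,dt\longrightarrow\phi(\tau,\bar X(\tau),\bar u(\tau))\quad\text{in $L^1$ and weakly in $L^r$}.
\end{equation}

\textbf{The interval $[s,s']$.} Put $\hat Y=Y'-\Psi(X)$, $\hat Z=Z'-\Psi_x\sigma$, and
\[
G=g(t,X,\Psi(X),\Psi_x\sigma,u_\rho)-\cA\Psi(t,X,u_\rho).
\]
Then $G(t)$ is bounded in $L^r$. By It\^o's formula, $d\hat Y=[G+O(|\hat Y|+|\hat Z|)]dt+\hat Z\,dW$, and $\hat Y(s')=0$. Hence \eqref{bsde} yields $\|\hat Y\|_{\cS^r}+\|\hat Z\|_{\cH^r}\le C\varepsilon$. It follows that
\begin{equation}\label{hatY}
\Big\|\int_s^{s'}(|\hat Y|+|\hat Z|)dt\Big\|_r\le C\varepsilon^{3/2},\qquad
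\Big\|\hat Y(s)+\E\Big[\int_s^{s'}G\,dt\,\Big|\,\mathcal F_s\Big]\Big\|_r\le C\varepsilon^{3/2}.
\end{equation}
We claim that
\begin{equation}\label{running}
\E\int_s^{s'}\big|l(t,X,Y',Z',u_\rho)-l(t,X,\Psi(X),\Psi_x\sigma,u_\rho)\big|\,dt=o(\varepsilon).
\end{equation}
If $l_y,l_z$ are bounded, this follows from \eqref{hatY}. If $\mu=3$, apply \eqref{bsde} with exponent $3$ to $(Y'-\Psi(X(s)),Z')$. On $[s,s']$ we have $\|X-X(s)\|_{\cS^3}+\|\sigma\|_{\cH^3}\le C\sqrt\varepsilon$, so we obtain $\|\hat Y\|_{\cS^3}+\|\hat Z\|_{\cH^3}\le C\sqrt\varepsilon$. The inequality $\|\cdot\|_2^2\le\|\cdot\|_{3/2}\|\cdot\|_3$ then gives $\E\int_s^{s'}(|\hat Y|^2+|\hat Z|^2)dt\le C\varepsilon^{3/2}$. Now \eqref{running} follows from the linear growth of $l_y,l_z$ and the Cauchy--Schwarz inequality.

\textbf{The interval $[0,s]$.} Average each of $g_y,g_z,l_y,l_z,\gamma_y$ along the segment from $(Y,Z)$ to $(Y',Z')$, with the other arguments equal to $(t,X,u_\rho)$. Let $\tilde q$ solve the first equation of \eqref{adjoint} with these averaged coefficients. Since $Y'(s)-Y(s)=\hat Y(s)$, It\^o's formula for $\langle\tilde q,Y'-Y\rangle$ on $[0,s]$ and for $\beta(X)$ on $[s,s']$ gives the identity
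\begin{equation}\label{exact}
\cJ(s',u_\rho)-\cJ(s,u_\rho)=\E\int_s^{s'}\big[l(t,X,Y',Z',u_\rho)+\cA\beta\big]dt-\E\langle\tilde q(s),\hat Y(s)\rangle .
\end{equation}

Extend each backward solution beyond its horizon by keeping $Y$ constant and setting $Z=0$. By \eqref{bsde} on $[0,T]$, both $(Y,Z)$ and $(Y',Z')$ converge to $(\bar Y,\bar Z)$ in $\cS^\mu\times\cH^\mu$. So the averaged coefficients, set to zero after $s$, converge in measure to those of \eqref{adjoint}, set to zero after $\tau$. The initial values converge as well. The averages of $g_y,g_z$ are bounded. Those of $l_y,l_z$ converge in $\cH^{r'}$ by dominated convergence, because either they are bounded or $r'=\mu=3$. The standard estimate for linear stochastic equations gives $\tilde q(s)\to q(\tau)$ in $L^{r'}$.

Divide \eqref{exact} by $\varepsilon$. By \eqref{average}, \eqref{hatY} and \eqref{running}, the quotient converges to $\E[R]$.
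\end{proof}

Every counterexample will be built from a \emph{core problem}. This is a problem \eqref{cost}--\eqref{system} satisfying our assumptions, whose control $\tilde u$ is unconstrained. Let $V(s)$ be its value for the fixed horizon $s$. We adjoin the state $dS=u_0\,dt$, $S(0)=0$, with $u_0\in\R$, and the running cost $\frac N2(u_0-1)^2$. We take $\Phi=S$, $\alpha=1$ and $T=2$. Then $R=\frac N2(\bar u_0(\tau)-1)^2+R_0$, where $R_0$ is given by \eqref{R} for the core problem.

\begin{lemma}\label{L2}
Suppose that $V$ is bounded and continuous on $(0,2]$ and that each $V(s)$ is attained. Let $N>8\sup|V|$.

(i). Optimal controls exist. They are the controls for which $\tau$ minimizes $N(1-s)^2/(2s)+V(s)$, $\bar u_0=1/\tau$ on $[0,\tau]$, and the core control attains $V(\tau)$. They satisfy $1/2<\tau<2$.

(ii). The unique multiplier is $\lambda=N(1-1/\tau)$.

(iii). Let $\hat V\ge V$ be differentiable at $\tau$, with $\hat V(\tau)=V(\tau)$. If $\bar u$ is regular, then $D=\E[R_0]-\hat V'(\tau)$.
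\end{lemma}

\begin{proof}
Let $\tau^u=s$. Then $\E\int_0^s(u_0-1)dt=1-s$ if $s<2$, and this expectation is at most $-1$ if $s=2$. By the Cauchy--Schwarz inequality, the added cost is at least $C_N(s)=N(1-s)^2/(2s)$. Equality holds exactly when $u_0=1/s$, and this choice does give $\tau^u=s$. Since $C_N(1)=0$ and $C_N\ge N/4$ outside $(1/2,2)$, we obtain (i).

The core components of $H_u$ vanish, by \eqref{fixed} and optimality for the horizon $\tau$. The adjoint process of $S$ is zero. So \eqref{mp} reads $(N(1/\tau-1)+\lambda)\,\E\int_0^\tau v_0\,dt\ge0$ for all $v_0$, which gives (ii).

The function $C_N+\hat V$ has a minimum at $\tau$, and $h(\tau)=1/\tau$. Therefore
\[
-\hat V'(\tau)=C_N'(\tau)=\frac N2(1-\tau^{-2})=\frac N2(1/\tau-1)^2+\lambda h(\tau),
\]
which is (iii).
\end{proof}

After $\tau$ we keep $\bar u_0=1/\tau$ and set the core control to zero. Then $h\equiv1/\tau$ on $[0,T]$, so the hypotheses on $h$ in \cite{WY} hold.

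The last lemma concerns the maximization in \eqref{defect}. Let $\Psi$ be as in Theorem \ref{T2}. For $(a,b)\in\R^2$, let $F(a,b)$ be the smallest maximizer of $x\mapsto ax-b\Psi(x)-x^2/2$, and put $\chi=1+b\Psi''(F)$. Let $\cG$ be the set of $(a,b)$ where the maximizer is unique and $\chi>0$, and let $\cG_b=\{a:(a,b)\in\cG\}$.

\begin{lemma}\label{L3}
(i). $F(\cdot,b)$ is strictly increasing, and $|F(a,b)-a|\le|b|\sup|\Psi'|$.

(ii). The set $\cG$ is open, and $\R\setminus\cG_b$ is a null set for every $b$. On $\cG$ the function $F$ is $C^1$, with $F_a=1/\chi$ and $F_b=-\Psi'(F)/\chi$.

(iii). Let $\nu_b$ be the Stieltjes measure of $F(\cdot,b)$. Then $\nu_b(\R\setminus\cG_b)=0$ if and only if $1+b\Psi''>0$ almost everywhere.
\end{lemma}

\begin{proof}
Every maximizer satisfies $x+b\Psi'(x)=a$ and $1+b\Psi''(x)\ge0$. If $x,x'$ are maximizers for $a<a'$, adding the two optimality inequalities gives $x\le x'$. This proves (i). It also shows that, for fixed $b$, the maximizer is unique for all but countably many $a$.

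If $\chi=0$, then $a$ is a critical value of the $C^1$ map $x\mapsto x+b\Psi'(x)$. Such values form a null set by Sard's theorem. If $(a,b)\in\cG$, then by compactness all maximizers for nearby parameters lie near $F(a,b)$. The implicit function theorem now gives (ii).

For $a<a'$ in $\cG_b$ and $I=(a,a')$, we have $\nu_b(I)=F(a',b)-F(a,b)$ and $\nu_b(I\cap\cG_b)=|F(I\cap\cG_b,b)|$, where $|\cdot|$ is Lebesgue measure. Subtracting and letting $I$ increase to $\R$, we find
\[
\nu_b(\R\setminus\cG_b)=|\R\setminus F(\cG_b,b)| .
\]
The inclusion $F(\cG_b,b)\subset\{1+b\Psi''>0\}$ proves one direction of (iii). Conversely, let $1+b\Psi''>0$ almost everywhere. Then $x\mapsto x+b\Psi'(x)$ is an increasing bijection with inverse $F(\cdot,b)$, so the inclusion is an equality.
\end{proof}

\section{Stochastic maximum principle and counterexamples}\label{s4}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
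Extend $\bar u$ as in Lemma \ref{L1}; this changes neither $\tau$ nor the cost. By uniform integrability, $h$ is continuous at $\tau$. Let $u\in\cU$ be bounded, and put $e_\rho(t)=\E[\Phi(X^{u_\rho}(t))]$ and $\tau_\rho=\tau^{u_\rho}$. By \eqref{fixed},
\[
e_\rho(t)=e_0(t)+\rho a(t)+o(\rho)\quad\text{uniformly in }t,\qquad a(t)=\E[\Phi_x(\bar X(t))\xi(t)],
\]
and $a$ is continuous. Since $e_0<\alpha$ on $[0,\tau)$ and $e_0(\tau)=\alpha$, we have $e_0'(\tau)=h(\tau)>0$. Hence $\tau_\rho\to\tau$, and $e_\rho(\tau_\rho)=\alpha$ for small $\rho$. Expanding this equality gives $\tau_\rho-\tau=-\rho a(\tau)/h(\tau)+o(\rho)$. By Lemma \ref{L1} and \eqref{fixed},
\[
0\le J(u_\rho)-J(\bar u)=\rho\Big(\E\int_0^\tau H_uv\,dt-\frac{\E[R]}{h(\tau)}\,a(\tau)\Big)+o(\rho).
\]
This proves \eqref{mp} with $\lambda=\lambda_*$ for bounded $u$. Bounded controls are dense in $\cU$, and the left side of \eqref{mp} is continuous in $v\in\cH^2$.
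\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Problem \eqref{model} has the form treated in Lemma \ref{L2}, with core control $\tilde u=(u_1,u_2)$.

\textbf{Step 1: the core problem.} Fix a horizon $s$. The map $\tilde u\mapsto X(s)$ is a bijection onto the centered elements of $L^2(\mathcal F_s)$. We have $Y(0)=\E[\Psi(X(s))]$ and $\E\int_0^sZ_2\,dt=\E[W^2(s)\Psi(X(s))]$. By It\^o's isometry, the core cost is
\begin{equation}\label{static}
\frac s2+\E\Big[\frac12X(s)^2-W^1(s)X(s)+(1+\kappa W^2(s))\Psi(X(s))\Big].
\end{equation}
Put $\tilde F(w)=F(c+w_1,1+\kappa w_2)$. By Lemma \ref{L3} and dominated convergence, $c\mapsto\E[\tilde F(W(s))]$ is a continuous increasing bijection of $\R$. Let $c$ be its zero. Subtracting $c\,\E[X(s)]=0$ from \eqref{static} and minimizing pointwise, we see that $X(s)=\tilde F(W(s))$ is the unique minimizer.

\textbf{Step 2: the marginal value of time.} By Brownian scaling,
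\[
V(s)=\frac s2+\inf_\phi\{I_0(\phi)-\sqrt s\,I_1(\phi)\}.
\]
Here $\phi$ runs over the centered square integrable functions of $W(1)$, and
\[
I_0(\phi)=\E[\tfrac12\phi^2+\Psi(\phi)],\qquad I_1(\phi)=\E[W^1(1)\phi-\kappa W^2(1)\Psi(\phi)].
\]
Since $\Psi$ has linear growth, $\inf_\phi\{I_0-zI_1\}$ is finite for all $z\in\R$. It is concave in $z$, hence continuous. So Lemma \ref{L2} applies for large $N$.

Fix an optimal control, and take $c$, $\tilde F$ and $M$ for the horizon $s=\tau$. The set $\tilde\cG=\{w:(c+w_1,1+\kappa w_2)\in\cG\}$ is open and has a null complement. On this set $M$ is $C^2$, and
\begin{equation}\label{gradM}
\nabla M=(\tilde F,-\kappa\Psi(\tilde F)),\qquad \Delta M=\frac{1+\kappa^2\Psi'(\tilde F)^2}{\chi}.
\end{equation}
Thus $(\Delta M)^{\rm s}$ is the restriction of the measure $\Delta M$ to $\R^2\setminus\tilde\cG$.

Freezing $\phi=\tilde F(\sqrt\tau\,W(1))$ gives a majorant $\hat V(s)=s/2+I_0(\phi)-\sqrt s\,I_1(\phi)$ of $V$, with equality at $\tau$. Its derivative there is
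\begin{equation}\label{Vprime}
\hat V'(\tau)=\frac12-\frac1{2\tau}\int_{\R^2}\langle w,\nabla M(w)\rangle\varphi_\tau(w)\,dw
=\frac12-\frac12\int_{\R^2}\varphi_\tau\,d(\Delta M).
\end{equation}
The integration by parts is justified by a cutoff and monotone convergence, because $\nabla M$ has linear growth and $\Delta M\ge0$. In particular, the last integral is finite.

\textbf{Step 3: the terminal values.} For $t<\tau$, It\^o's formula gives
\[
(\bar u_1,\bar u_2)(t)=\nabla(\varphi_{\tau-t}*\tilde F)(W(t)),\qquad
\bar Z(t)=\nabla\big(\varphi_{\tau-t}*\Psi(\tilde F)\big)(W(t)).
\]
Suppose that $\psi$ has linear growth and is $C^1$ near $w$. Then $\nabla(\varphi_\delta*\psi)(w')\to\nabla\psi(w)$ as $(\delta,w')\to(0,w)$. Indeed, $\psi$ is the sum of a compactly supported $C^1$ function and a function vanishing near $w$, whose contribution is exponentially small. Since $W(\tau)\in\tilde\cG$ almost surely, both processes extend continuously to $\tau$, with
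\[
(\bar u_1,\bar u_2)(\tau)=\frac{(1,-\kappa\Psi')}{\chi},\qquad \bar Z(\tau)=\Psi'\cdot(\bar u_1,\bar u_2)(\tau).
\]
Here $\Psi'=\Psi'(\bar X(\tau))$. By \eqref{adjoint}, $q=-(1+\kappa W^2)$. Hence, at time $\tau$,
\begin{equation}\label{R0}
R_0=\frac12+\frac\chi2(\bar u_1^2+\bar u_2^2)-\bar u_1+\kappa\Psi'\bar u_2=\frac12-\frac{1+\kappa^2\Psi'^2}{2\chi}.
\end{equation}
By \eqref{gradM}, $R_0$ is integrable and $\E[R_0]=\frac12-\frac12\int_{\tilde\cG}\varphi_\tau\,d(\Delta M)$. So $\bar u$ is regular. Subtracting \eqref{Vprime} and applying Lemma \ref{L2}(iii) proves \eqref{defect}.

\textbf{Step 4: when the defect vanishes.} By convexity, $\Delta M\ge\partial_{11}M$ as measures, with equality if $\kappa=0$. Since $\partial_1M=\tilde F$ almost everywhere, Fubini's theorem gives
\[
(\partial_{11}M)(\R^2\setminus\tilde\cG)=\int_\R\nu_{1+\kappa w_2}(\R\setminus\cG_{1+\kappa w_2})\,dw_2 .
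\]
For $\kappa=0$, statement (i) now follows from Lemma \ref{L3}(iii) with $b=1$. Let $\kappa\neq0$ and $D=0$. By the same lemma and the continuity of $\Psi''$, we have $1+b\Psi''\ge0$ on $\R$ for almost every $b\in\R$. Letting $b\to\pm\infty$ gives $\Psi''=0$. Conversely, if $\Psi$ is affine, then $\cG=\R^2$ and $D=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}(i)}]
Choose $m>1$ with $2m/(m+1)\ge\mu$. Put $\vartheta=1/(m+1)$ and $k_0=(m-1)/(2m(m+1))$.

\textbf{Step 1: the data.} We use the Barenblatt profile (see \cite{Vazquez})
\[
B(\delta,a)=\Big[\frac{k_0}\delta(\delta^{2\vartheta}-a^2)_+\Big]^{1/(m-1)},\qquad\delta>0 .
\]
Direct computation shows that $B(\delta,a)=\delta^{-\vartheta}B(1,a\delta^{-\vartheta})$ and $(B^m)_a=-\vartheta aB/\delta$, and that $B_\delta=(B^m)_{aa}$ where $B>0$. The mass $2A=\int B\,da$ does not depend on $\delta$. Define
\[
\ell(u)=-\min_{b\ge0}\Big\{b^m+\frac{u^2}{2(1+b)}\Big\}.
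\]
The minimizer is the unique solution $b\ge0$ of $u^2=2mb^{m-1}(1+b)^2$, and it is continuous in $u$. Hence $\ell$ is $C^1$, $|\ell'(u)|\le|u|$, and $\ell(0)=0$.

Let $\beta$ be smooth, positive on $(-A,A)$, and equal to $\frac12(|x|-A)^2$ for $|x|\ge A/2$. The core problem has one Brownian motion, state $dX=u_1\,dW$ with $X(0)=0$, running cost $\ell(u_1)$ and terminal cost $\beta$. We take $g$, $\Psi$ and $\gamma$ equal to zero.

\textbf{Step 2: a lower bound for the value.} Put
\[
P(\delta,a)=\frac12\int|a-a'|B(\delta,a')\,da',\qquad \Lambda(\delta,a)=\frac{a^2}2+P(\delta,a).
\]
Then $\Lambda_{aa}=1+B$, and $P=A|a|$ for $|a|\ge\delta^\vartheta$. Self-similarity gives $\delta P_\delta=\vartheta(P-aP_a)$. The right side vanishes for large $|a|$, and its derivative in $a$ is $-\vartheta aB=\delta(B^m)_a$. Thus $\Lambda_\delta=B^m$.

The Legendre transform $Q(\delta,x)=\max_a\{ax-\Lambda(\delta,a)\}$ is therefore $C^{1,2}$ for $\delta>0$. At $x=\Lambda_a(\delta,a)$ it satisfies
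\[
Q_x=a,\qquad Q_{xx}=\frac1{1+B},\qquad Q_\delta=-B^m .
\]
In particular $|Q_x|\le|x|$. As $\delta\to0$, $Q(\delta,x)$ converges uniformly to $Q(0,x)=\frac12(|x|-A)_+^2$. Apply It\^o's formula to $Q(s-t,X(t))$ and let $t\uparrow s$. The cost of any control for the horizon $s$ equals
\begin{equation}\label{verify}
Q(s,0)+\E\int_0^s\Big[\ell(u_1)+\frac{u_1^2}{2(1+B)}+B^m\Big]dt+\E\big[\beta(X(s))-Q(0,X(s))\big],
\end{equation}
where $B$ is evaluated at $(s-t,Q_x(s-t,X(t)))$. Both expectations are nonnegative. They vanish if $u_1=\sqrt{2mB^{m-1}}\,(1+B)$ and $|X(s)|\ge A$.

\textbf{Step 3: the bound is attained.} Solve
\[
da=\sqrt{2mB^{m-1}(s-t,a)}\,dW,\qquad a(0)=0,
\]
up to $\zeta=s\wedge\inf\{t:|a(t)|=(s-t)^\vartheta\}$. The coefficient is locally Lipschitz where $B>0$, and bounded away from $t=s$, so a strong solution exists. Keep $a$ constant after $\zeta$.

Before $\zeta$, the process $z=a/(s-t)^\vartheta$ satisfies $|z|<1$, and $z^2$ has drift
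\[
\frac{2\vartheta z^2+2mk_0(1-z^2)}{s-t}\ge\frac{c_0}{s-t},\qquad c_0=\min(2\vartheta,2mk_0).
\]
Hence $c_0\,\E\log(s/(s-\zeta))\le1$, and $\zeta<s$ almost surely.

Put $X(t)=\Lambda_a(s-t,a(t))$, so that $X(0)=0$. Before $\zeta$ its drift is $-(B^m)_a+mB^{m-1}B_a=0$. After $\zeta$ we have $B=0$, and $X$ equals $a(\zeta)+A\operatorname{sgn}a(\zeta)$. So $dX=u_1\,dW$ with $u_1=\sqrt{2mB^{m-1}}\,(1+B)$, and $|X(s)|>A$. Since $X$ is bounded, $u_1$ is admissible. By \eqref{verify} it is optimal, and
\[
V(s)=Q(s,0)=-s^\vartheta P(1,0),\qquad V'(s)=-B(s,0)^m .
\]

\textbf{Step 4: the defect and the moments.} Apply Lemma \ref{L2} with $\hat V=V$, and take this core control for $s=\tau$. It has continuous paths and vanishes on $[\zeta,\tau]$. Thus $R_0=0$ and
\[
D=B(\tau,0)^m>0 .
\]
The process $B^m(\tau-t,a(t))$ is continuous and nonnegative, and it vanishes after $\zeta$. Before $\zeta$ it is a local martingale, because $(B^m)_\delta=mB^{m-1}(B^m)_{aa}$. By Fatou's lemma, its expectation is at most $B(\tau,0)^m$. Since $|\bar u_1|^{2m/(m+1)}\le C(1+B^m)$, condition \eqref{moment} holds.
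\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}(ii)}]
We use \eqref{model} with $\kappa=0$. We choose $\Psi$ so that $\nu_1$ has a singular part whose averages over small intervals grow very slowly.

Choose positive integers $n_j$ with $n_{j+1}\ge n_j+2$, such that $\omega(\delta)\ge2^j$ whenever $\sqrt\delta<2^{1-n_j}$. Let $\eta$ be the law of $\sum_{i\ge1}\epsilon_i2^{-i}$, where $\epsilon_i=0$ for $i\in\{n_1,n_2,\dots\}$ and the other digits are independent fair bits. The measure $\eta$ has no atoms. Its support $K$ is covered by $2^{n_j-j}$ closed intervals of length $2^{-n_j}$, so $K$ is a compact null set.

Choose continuous functions $0\le\theta_j\le1$ that equal $1$ on $K$, vanish at distance more than $1/j$ from $K$, and satisfy $\int\theta_j\,da\le2^{-n_j}$. Then $\theta=\sum_j\theta_j$ is a continuous function with values in $[0,\infty]$. It has compact support, is infinite exactly on $K$, and belongs to $L^r(\R)$ for every $1\le r<\infty$.

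Let $F_0$ be the increasing homeomorphism of $\R$ with $F_0(0)=0$ and Stieltjes measure
\[
\nu=(1+\theta)\,da+\eta .
\]
At every point, $F_0$ has derivative $1+\theta\in[1,\infty]$. So $F_0^{-1}$ has the continuous derivative $1/(1+\theta\circ F_0^{-1})$, which equals $1$ outside a compact set. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(x)=F_0^{-1}(x)-x$. Then $\Psi''$ is continuous with compact support, $\Psi'$ is bounded, and $F(\cdot,1)=F_0$. Theorem \ref{T2} gives
\[
D=\frac12\int_\R\varphi_\tau(a-c)\,\eta(da)>0 .
\]
By Step 3 of its proof, $\bar u_2=0$, and $\bar u_1(t)=(\varphi_{\tau-t}*\nu)(c+W^1(t))$ for $t<\tau$. The terminal value $\bar u_1(\tau)=1+\theta(c+W^1(\tau))$ has moments of all orders.

It remains to bound the convolution. Given $0<\delta<2$, choose $i\ge0$ with $2^{-i}\le\sqrt\delta<2^{1-i}$. Let $j$ be the number of terms of the sequence $n_1,n_2,\dots$ that do not exceed $i$. Then $2^j\le\omega(\delta)$. Every dyadic interval $I$ of length $2^{-i}$ satisfies
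\[
\eta(I)\le2^j|I|,\qquad \int_I\theta\,da\le j|I|+\sum_{j'>j}2^{-n_{j'}}\le(j+1)|I| .
\]
Thus $\nu(I)\le3\cdot2^j|I|$. The total variation of $\varphi_\delta$ is $2/\sqrt{2\pi\delta}$, so summing over these intervals gives
\[
(\varphi_\delta*\nu)(a)\le3\cdot2^j\sum_I|I|\sup_{a'\in I}\varphi_\delta(a-a')
\le3\cdot2^j\Big(1+\frac{2\cdot2^{-i}}{\sqrt{2\pi\delta}}\Big)\le6\,\omega(\delta).
\]
Together with $\bar u_0=1/\tau<2$, this proves the bound.
\end{proof}

\begin{remark}
No other choice of the terminal value of the control repairs these examples. Regard $R+\lambda\cA\Phi$ as a function of the value $u$ substituted for $\bar u(\tau)$, with $z=\Psi_x\sigma$. Its first part, $\frac N2(u_0-1)^2+\lambda u_0$, is minimal at $u_0=1/\tau$. In \eqref{model}, its core part is the quadratic expression in \eqref{R0}, which is minimal at $(1,-\kappa\Psi')/\chi$. In Theorem \ref{T3}(i), its core part is $\ell(u_1)+u_1^2/2\ge0$, which is minimal at $0$. So no terminal value gives a smaller defect than the left limit does.
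\end{remark}

We finish with two cases of Theorem \ref{T2} in which the data are analytic.

\begin{example}
Let $\kappa=0$ and $\Psi(x)=\frac\pi2\cos x$. At $a=2\pi j$, $j\in\mathbb Z$, the maximizers are $2\pi j\pm\pi/2$. Between these values of $a$, monotonicity confines the maximizer to an interval on which $\cos x\le0$, so $\chi\ge1$ there. Hence $0<\bar u_1(\tau)\le1$, and the singular part of $\nu_1$ consists of atoms of mass $\pi$ at the points $2\pi j$. By symmetry $c=0$, and
\[
D=\sqrt{\frac\pi{8\tau}}\,\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\tau}>\frac{\sqrt\pi}4 .
\]
Although its terminal value is bounded, the control satisfies $\bar u_1(t)\ge\pi\varphi_{\tau-t}(W^1(t))$ for $t<\tau$. The right side is the hedge of a digital option. It tends to zero almost surely while its expectation stays constant, and $\lambda_*$ omits this contribution.

Now let $\Psi(x)=\sqrt{1+x^2}$. For $\kappa=0$ the core problem is strictly convex, and $D=0$. For every $\kappa\neq0$ we have $D>0$. The reason is that the weight $-q(\tau)=1+\kappa W^2(\tau)$ on $\Psi$ takes arbitrarily large negative values, for which the integrand in \eqref{static} is not convex.
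\end{example}

\section{Conclusion}\label{s5}

When the volatility control is unbounded, the multiplier of a varying terminal time problem need not be given by the terminal formula of \cite{WY}. In model \eqref{model} the missing term is \eqref{defect}. Once the running cost depends on $Z$, this term is positive for every admissible $\Psi$ that is not affine. For regular optimal controls and running costs that are Lipschitz in $(y,z)$, a uniformly bounded moment of order greater than two restores the formula. The order cannot be taken below two, and the uniform bound cannot be replaced by any unbounded rate of growth.

Two cases remain open: the endpoint $\mu=2$, and the range $2<\mu<3$ when $l$ grows quadratically in $(y,z)$.

\end{document}
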